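# Exactly Unbiased Estimators of the Shape Matrix and Sphericity of an Elliptical Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**—The shrinkage parameter of an M-estimator of scatter is commonly derived from a 1-step estimator that is unbiased but contains the unknown parameter. We ask whether a genuine statistic can be unbiased instead. For Tyler's weight function, the target is the trace-normalized shape matrix. We show that it has an unbiased estimator based on the directions of $n$ observations in dimension $p$ if and only if $n\ge\max(p,3)$. For $n<p$ there is no unbiased estimator even for Gaussian data. For $n\ge p+2$, the sphericity and the mean squared error (MSE) of linear shrinkage can also be estimated without bias. Unbiased estimators are necessarily unbounded, yet they can attain MSE of order $p^2/n$ and, for fixed $p$, the efficiency of Tyler's M-estimator. For Huber's and $t$ weight functions, no sample size suffices.

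**Index Terms**—M-estimators, unbiased estimation, shape matrix, sphericity, shrinkage, elliptical distributions

## I. Introduction

Let $x_1,\dots,x_n$ be an i.i.d. sample from a centered elliptical distribution $\mathcal E_p(0,\Sigma,g)$, $p\ge2$, with unknown density generator $g$. An M-estimator of scatter with weight function $u$ estimates the M-functional $\Sigma_0=\mathbb E[u(x^\top\Sigma_0^{-1}x)xx^\top]$. To tune the shrinkage of its eigenvalues, Ollila, Palomar and Pascal [1], following [2], replace it by the 1-step estimator
$$C=\frac1n\sum_{i=1}^n u(x_i^\top\Sigma_0^{-1}x_i)\,x_ix_i^\top .$$
This matrix is unbiased for $\Sigma_0$, and [1, Theorem 3] builds from it an unbiased estimate of $\operatorname{tr}(\Sigma_0^2)/p$. Unless $u$ is constant, neither is a statistic, since both contain $\Sigma_0$. Can a genuine statistic do the same job, and from how many observations?

For Tyler's weight $u(t)=p/t$ [3], the two targets are the *shape matrix* and the *sphericity*,
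$$V=\frac{p\,\Sigma}{\operatorname{tr}\Sigma},\qquad \gamma=\frac{\operatorname{tr}(V^2)}{p}.$$
Each observation carries its own unknown scale, and both targets are ratios. We show that they nevertheless have exactly unbiased estimators, with no moment assumption on the data. We find the smallest sample size for $V$ and show that unbiasedness is compatible with the MSE rate of $C$.

Earlier works obtain approximate unbiasedness. The spatial sign covariance matrix (SSCM) has biased eigenvalues [5]. Its relative bias vanishes when $\gamma=o(p)$ [6], and an approximate correction is given in [7]. Recently, [8] bounded the squared bias of the SSCM and of Tyler's M-estimator by $O(1/p)$, for bounded spectra and proportional $n>p$. The exactly unbiased statistics of [9], [10] estimate $\operatorname{tr}(\Sigma^2)/p$ rather than $\gamma$, and require the kurtosis to be known. To our knowledge, no distribution-free unbiased estimator of $V$ or $\gamma$ has been given.

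We also note some related work. If shape is normalized by its determinant [11], equivariance gives unbiasedness up to a constant, but this argument fails for the trace. Unbiased estimation of Gaussian correlations goes back to [12]. We use the complex parametrization of the Cauchy distribution [13] and the unbiased complex geometric means of [14]. Our pairing of coordinates with opposite signs is reminiscent of the Bendel–Mickey algorithm [15]. The main new tool is an identity that trades one observation for one dimension.

Section II shows what unbiased estimators cannot do. Section III constructs them, and Section IV returns to the weight functions and the shrinkage problem of [1]. Section V concludes. The longer proofs are in the Appendix.

## II. Angular estimators and their limits

Let $X$ be the $n\times p$ data matrix. Unbiasedness always includes integrability. We call a statistic *angular* if it depends only on the directions $v_i=x_i/\|x_i\|$, as Tyler's M-estimator and the SSCM do. For every $g$, the directions have density $|\Sigma|^{-1/2}(v^\top\Sigma^{-1}v)^{-p/2}$ relative to the uniform distribution [4]. For angular statistics we therefore write $\mathbb E_\Sigma$ and may take the data to be Gaussian.

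Statistics may be complex-valued during a construction, with real parts taken at the end. The positive constants $K,c$ may change from line to line. Two facts are used throughout.

**(F1)** The likelihood ratio of the directions under $\Sigma$ and $\Sigma'$ is bounded in terms of $n$, $p$ and the ratio of the extreme eigenvalues of $\Sigma^{-1}\Sigma'$. Hence a moment of an angular statistic that is finite at one $\Sigma$ is finite at all $\Sigma$, and means are continuous in $\Sigma$.

**(F2)** For linearly independent $a,b$, the ratio $z=a^\top x/b^\top x$ is Cauchy. Its parameter $\theta=\text{location}+\mathrm i\cdot\text{scale}$ satisfies
$$(ta+t'b)^\top\Sigma(ta+t'b)=b^\top\Sigma b\,|t\theta+t'|^2,\qquad t,t'\in\mathbb R .$$
By the residue theorem, $\mathbb E f(z)=f(\theta)$ for $f$ holomorphic in the upper half-plane. Here $f$ must be continuous up to the boundary except at finitely many points, including $\infty$, where it may grow with exponent less than one.

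Powers use the principal branch, with $\arg z=\pi$ for $z<0$. Taking the real part of $\mathbb E(z/\mathrm i)^t$ gives
$$\mathbb E|z|^t\le|\theta|^t/\cos(\pi t/2),\qquad |t|<1. \tag{1}$$

From now on, $r=1$ when the target is $V$ and $r=2$ when it is $\gamma$.

**Theorem 1.** *The following statements hold for both $V$ and $\gamma$.*

*(a) If $n<p$, no estimator is unbiased in the Gaussian model $\{\mathcal N_p(0,\Sigma):\Sigma\succ0\}$.*

*(b) For any $n$, no bounded estimator is unbiased in the Cauchy model $\{t_1(0,\Sigma):\Sigma\succ0\}$.*

*(c) If $p=2$ and an angular unbiased estimator has a finite moment of order $q\ge1$, then $n>1+rq$.*

*Proof.* See Appendix A. ∎

By (b), every estimator that returns a positive semidefinite matrix of trace $p$ is biased at some elliptical distribution. This covers Tyler's M-estimator, the SSCM and all their adjustments within the parameter space.

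## III. Unbiased estimators for elliptical samples

Put $h_l(\Sigma)=(\Sigma_{ll}/\operatorname{tr}\Sigma)^r$. It suffices to find an angular unbiased estimator $T$ of $h_1$. Indeed, let $O$ be a Haar-distributed orthogonal matrix and let $a=Oe_1$. Then $T(XO)$ estimates $(a^\top Va/p)^r$, and $\int(a^\top Va)aa^\top dO=(2V+pI)/(p(p+2))$. Thus, for $r=1$ and $r=2$ respectively, unbiased estimators are
$$\hat V=I+\mathcal RT,\qquad \mathcal RT(X)=\frac{p^2(p+2)}2\int T(XO)\Big(aa^\top-\frac Ip\Big)dO, \tag{2}$$
$$\hat\gamma=\frac{p^2(p+2)}2\int T(XO)\,dO-\frac p2. \tag{3}$$
They inherit the finite moments of $T$, by Jensen's inequality at $\Sigma=I$ and (F1).

We construct $T$ by induction on $p$. Let $\mathcal A_q$ be the space of angular statistics for which $\|T\|_q^q=\sup\mathbb E_\Sigma|T|^q$ is finite, the supremum being over *diagonal* $\Sigma$.

**Lemma 1.** *Let $p=2$, $q\ge1$, $n>1+rq$ and $z_i=x_{i2}/x_{i1}$. Then*
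$$T=z_n^{-r}\prod_{i=1}^{n-1}\big(z_i+z_n^{-1}\big)^{-r/(n-1)}$$
*belongs to $\mathcal A_q$ and is unbiased for $h_1$.*

*Proof.* By (1), $\mathbb E[|T|^q\mid z_n]\le K|1+z_n\theta|^{-rq}$. This is at most $K$ for diagonal $\Sigma$, where $\theta$ is imaginary. By (F2), $\mathbb E[T\mid z_n]=(1+z_n\theta)^{-r}$. This function of $z_n$ is bounded and holomorphic in the lower half-plane, so its mean is $(1+\bar\theta\theta)^{-r}=h_1$. ∎

Next we spend one observation to merge two coordinates $j\ne k$. For a sign pair $\epsilon\in\{++,\,-+,\,+-\}$, put
$$d=\epsilon_1x_{nj}^2+\epsilon_2x_{nk}^2,\qquad \xi=\frac{\epsilon_1x_{nj}e_j+\epsilon_2x_{nk}e_k}{\sqrt d}. \tag{4}$$
Let $U$ be a statistic of $n-1$ observations in dimension $p-1$. If $d>0$, let $U_\epsilon$ be its value at $x_1,\dots,x_{n-1}$ after coordinates $j,k$ of each $x_i$ are replaced by the single coordinate $\xi^\top x_i$. Otherwise let $U_\epsilon=0$.

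For $s\in\mathbb R^p$, write $\Delta_s=\operatorname{diag}(e^{s_1/2},\dots,e^{s_p/2})$ and $\Sigma_s=\Delta_s\Sigma\Delta_s$. The Fourier transform is $\widehat F(\lambda)=\int F(s)e^{\mathrm i\lambda^\top s}ds$, extended to tempered distributions.

**Lemma 2.** *Suppose that the mean of $U\in\mathcal A_q$ is a bounded continuous function $\phi$ of the diagonal of the scatter matrix. Then $U_\epsilon\in\mathcal A_q$. Fix $\Sigma$ and put $\Phi_\epsilon(s)=\mathbb E_{\Sigma_s}U_\epsilon$. Let $\Phi(s)$ be the value of $\phi$ at the diagonal of $\Sigma_s$ with entries $j,k$ replaced by their sum. Then, as distributions,*
$$2\widehat\Phi=\widehat\Phi_{++}+e^{\pi\lambda_j}\widehat\Phi_{-+}+e^{-\pi\lambda_k}\widehat\Phi_{+-}. \tag{5}$$

*Proof.* See Appendix B. ∎

The exponential factors in (5) are bounded where $\lambda_j\le0\le\lambda_k$. A scale-invariant target contains only frequencies with $\sum_l\lambda_l=0$, so such a pair always exists, but it depends on $\lambda$. The next lemma lets us use different pairs in different frequency bands.

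A *symbol* is a smooth function $f$ on a Euclidean space with $|\partial^\alpha f(\lambda)|\le K_\alpha(1+\|\lambda\|)^{-|\alpha|}$ for all $\alpha$. A *filter* is a finite product of functions $f(B\lambda)$, with $f$ a symbol and $B$ a surjective linear map. For a filter $m$, the operator $m(D)$ multiplies Fourier transforms by $m$.

**Lemma 3.** *Let $1<q<\infty$. Every filter $m$ defines a bounded operator $m(D)$ on $\mathcal A_q$ such that, for every $\Sigma$, the function $s\mapsto\mathbb E_{\Sigma_s}[m(D)T]$ is the image of $s\mapsto\mathbb E_{\Sigma_s}T$ under $m(D)$.*

*Proof.* See Appendix C. ∎

These lemmas lead to the two main results.

**Theorem 2.** *Let $q\ge1$. If $n>p-1+rq$, then $h_1$ has an angular unbiased estimator with finite $q$th moment. The same therefore holds for $V$ ($r=1$) and $\gamma$ ($r=2$).*

*Proof.* See Appendix D. ∎

For $p=2$ this condition is sharp for every $q$, by Theorem 1(c). For $p\ge3$, the average over rotations in (2) saves one more observation when estimating $V$.

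**Theorem 3.** *The shape matrix $V$ has an angular unbiased estimator if and only if $n\ge\max(p,3)$. It can be chosen orthogonally equivariant with trace $p$.*

*Proof.* Necessity follows from Theorem 1(a),(c). Theorem 2 and (2) cover $n>p$. The case $n=p\ge3$ is proved in Appendix E. ∎

### A. The complex-valued case

Let $x$ be circular complex elliptical and let $O$ be unitary. Then $\operatorname{Re}(O^{\mathsf H}x)$ is real elliptical with scatter matrix proportional to $\operatorname{Re}(O^{\mathsf H}\Sigma O)$. Applying $T$ to these real vectors estimates $(a^{\mathsf H}Va/p)^r$. Theorem 2 thus holds for complex data. In (2) and (3), one integrates over the unitary group and replaces $p^2(p+2)/2$, $aa^\top$ and $p/2$ by $p^2(p+1)$, $aa^{\mathsf H}$ and $p$.

### B. Reducing the mean squared error

For Tyler's weight, [1, Lemma 1] gives
$$\mathbb E\|C-V\|_{\rm F}^2=\frac{p\,(p^2+(p-2)\gamma)}{n(p+2)}\ge\frac{p^2}{2n}.$$
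A genuine unbiased statistic matches this up to a constant, however ill-conditioned $\Sigma$ is.

**Theorem 4.** *(a) There is an absolute constant $K$ such that, whenever $n\ge Kp$, some angular unbiased estimator satisfies $\mathbb E_\Sigma\|\hat V-V\|_{\rm F}^2\le Kp^2/n$ for all $\Sigma$.*

*(b) For fixed $p$, there are angular unbiased estimators $\hat V_n$ such that $\sqrt n(\hat V_n-V)$ has the same limit distribution as for Tyler's M-estimator.*

*Proof.* See Appendix F. ∎

## IV. Important special cases

### A. Gaussian, Huber's and $t$ weight functions

For the Gaussian weight, $C$ is the sample covariance matrix, which is unbiased for every $n$. For Huber's and $t$ weights, $\psi(t)=tu(t)$ is bounded and continuous with $\psi(0)=0$. Moreover, $\Sigma_0=\sigma\Sigma$, where $\sigma>0$ is the unique solution of $\mathbb E\,\psi(x^\top\Sigma^{-1}x/\sigma)=p$. A classical polynomial argument [16] settles these cases.

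**Theorem 5.** *For Huber's and $t$ weights and any $n$, no estimator is unbiased for $\Sigma_0$ at all elliptical distributions.*

*Proof.* Let $\sigma_L(t)I$ be the M-functional of $(1-t)\mathcal N_p(0,I)+t\,\mathcal N_p(0,LI)$. Unbiasedness would make $\sigma_L$ a polynomial of degree at most $n$. For $t\le p/(2\sup\psi)$ we have $\mathbb E\,\psi(\chi^2_p/\sigma_L(t))\ge p/2$, so $\sigma_L$ is bounded on this interval uniformly in $L$. Since its degree is bounded, $\sigma_L(1)$ is also bounded in $L$. This contradicts $\sigma_L(1)=L\sigma_1(1)$. ∎

### B. Tyler's weight function and shrinkage

**Corollary 1.** *Let $n\ge p+2$. By Theorem 2, choose unbiased $\hat V$ and $\hat\gamma$ with $\hat V$ square integrable. At every elliptical distribution and for every fixed $\beta$,*
$$\hat R(\beta)=\beta^2\|\hat V-I\|_{\rm F}^2+(1-2\beta)\,p\,(\hat\gamma-1)$$
*is unbiased for the MSE of $\beta\hat V+(1-\beta)I$. If $M$ is any symmetric estimator computed from an independent sample, then $\|M\|_{\rm F}^2-2\operatorname{tr}(M\hat V)+p\hat\gamma$ is conditionally unbiased for $\|M-V\|_{\rm F}^2$.*

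*Proof.* Expand the squares and use $\|V-I\|_{\rm F}^2=p(\gamma-1)$. ∎

The second statement allows the regularized Tyler estimators of [1] and [2] to be compared without bias on held-out data, even when the data have no finite variance.

## V. Conclusions and perspectives

For Tyler's weight, the unbiasedness of the 1-step estimator can be achieved by an angular statistic exactly when $n\ge\max(p,3)$. For Huber's and $t$ weights it cannot be achieved at all.

The results concern what is statistically possible. For $p\ge3$ the estimators involve high-dimensional integrals, the constant in Theorem 4 is not optimized, and we have not studied their numerical performance. We have also not determined the smallest sample size for $\gamma$ when $p\ge3$. It is $p$, $p+1$ or $p+2$.

## Appendix

### A. Proof of Theorem 1

(a) Let $\mathcal D=\det\big(\tfrac{1+\delta_{jk}}2\,\partial/\partial\Sigma_{jk}\big)$. For symmetric $M$,
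$$\mathcal DF(\operatorname{tr}M\Sigma)=\det(M)\,F^{(p)}(\operatorname{tr}M\Sigma).$$
The Gaussian sample has characteristic function $\exp(-\frac12\operatorname{tr}\Xi^\top\Xi\Sigma)$, with $\Xi$ of size $n\times p$. If $n<p$, then $\mathcal D$ annihilates this function and hence the density. In an exponential family we may differentiate under the integral, so $\mathcal D$ annihilates the mean of every integrable statistic.

Let $A$ be symmetric with $\operatorname{tr}A=0$ and $\operatorname{tr}A^2=1$, and put $L_t=\log\operatorname{tr}((I+tA)\Sigma)$. Then, for a constant $c_p\neq0$,
$$\mathcal DL_t=c_p\det(I+tA)\,[\operatorname{tr}((I+tA)\Sigma)]^{-p}.$$
One derivative at $t=0$ gives $\mathcal D[\operatorname{tr}(AV)/p]=-pc_p\operatorname{tr}(A\Sigma)(\operatorname{tr}\Sigma)^{-p-1}\not\equiv0$. Two derivatives give $\mathcal D[(\operatorname{tr}(AV)/p)^2]=c_pp^{-p}$ at $\Sigma=I$. Over an orthonormal basis of such $A$, the functions $(\operatorname{tr}(AV)/p)^2$ sum to $(\gamma-1)/p$. Hence $\mathcal D\gamma\not\equiv0$.

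(b) Take $\Sigma=I+\mu\operatorname{diag}(1,-1,0,\dots,0)$, so that $V_{11}=1+\mu$ and $\gamma=1+2\mu^2/p$. The Cauchy density is holomorphic in the strip $|\operatorname{Re}\mu|<1$ and locally dominated by a multiple of its value at $\mu=0$. Unbiasedness therefore extends to $\mu=\mathrm iR$, $R>0$.

Write $x=(\varrho\cos\omega,\varrho\sin\omega,y)$. At $\mu=\mathrm iR$ the density is
$$K(1+R^2)^{-1/2}\big(1+Q+\|y\|^2\big)^{-(p+1)/2},\qquad Q=\varrho^2\,\frac{1-\mathrm iR\cos2\omega}{1+R^2}.$$
Since $\operatorname{Re}Q\ge0$, we have $|1+Q+\|y\|^2|\ge(1+|Q|+\|y\|^2)/\sqrt2$. Integrating over $\varrho$ and $y$ bounds the $L^1$ norm of the density by $K\int k_R$, where
$$k_R(\omega)=\Big(\frac{1+R^2}{1+R^2\cos^22\omega}\Big)^{1/2}.$$
As $R\to\infty$, $\int k_R=O(\log R)$ and $\int k_R^t=O(R^{t-1})$ for $t>1$. The extended mean of a bounded statistic is thus $O(\log^nR)$, whereas the target has order $R^r$.

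(c) By (a), $n\ge2$. Let $T$ estimate $V_{11}$ or $\gamma$. Rotate the above $\Sigma$ by an angle $\varphi$, and let $F(\varphi)$ be the mean of $T$ continued to $\mu=\mathrm iR$. Then $F=1+\mathrm iR\cos2\varphi$ or $F=1-R^2$, so $\int|F|^q$ has order $R^{rq}$.

The continued angular density has modulus $k_R(\omega-\varphi)$. Choose $b$ with $1/n<bq<1$ and split $k_R=k_R^bk_R^{1-b}$. Hölder's inequality gives
$$|F(\varphi)|^q\le KR^{n(1-bq)}\int|T|^q\prod_{i}k_R(\omega_i-\varphi)^{bq}\,d\omega .$$
By Hölder's inequality again, the integral of the product over $\varphi$ is at most $\int k_R^{nbq}=O(R^{nbq-1})$. Hence $\int|F|^q\le KR^{n-1}\mathbb E_I|T|^q$ for every angular $T$. Bounded statistics are dense in $L^q$ and give $F=O(\log^nR)$. Therefore $\int|F|^q=o(R^{n-1})$, and $rq<n-1$. ∎

### B. Proof of Lemma 2

Given $x_n$, the merged observations are i.i.d. elliptical. Their scatter matrix has diagonal entries $\xi^\top\Sigma\xi$ and $\Sigma_{ll}$, $l\ne j,k$, and it is diagonal if $\Sigma$ is. Thus $\|U_\epsilon\|_q\le\|U\|_q$ and
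$$\Phi_\epsilon(s)=\mathbb E_{\Sigma_s}\big[1\{d>0\}\,\phi(\xi^\top\Sigma_s\xi,\dots)\big].$$
We prove (5) for this expression and every bounded continuous $\phi$. By bounded convergence, we may assume that $\phi$ has compact support in $(0,\infty)^{p-1}$. Take $(j,k)=(1,2)$ and suppress the other variables.

Let $\alpha_l=\delta+\mathrm i\lambda_l$ with $0<\delta<1$, and put $\alpha=\alpha_1+\alpha_2$. Write $\mathcal MF=\int Fe^{\alpha_1s_1+\alpha_2s_2}ds_1ds_2$ and $\tilde\phi=\int_0^\infty\phi(y)y^{\alpha-1}dy$. The beta integral gives
$$\mathcal M\Phi=\tilde\phi\;\mathrm B(\alpha_1,\alpha_2)\,\Sigma_{11}^{-\alpha_1}\Sigma_{22}^{-\alpha_2}. \tag{6}$$

Let $z=x_{n1}/x_{n2}$ have parameter $\theta$ under $\Sigma$, and put $c_l=\epsilon_le^{s_l}$. For the observation $\Delta_sx_n$, the condition $d>0$ reads $c_1z^2+c_2>0$, and
$$\xi^\top\Sigma_s\xi=\Sigma_{22}\,\frac{|c_1z\theta+c_2|^2}{c_1z^2+c_2}.$$
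For fixed $z$, substitute
$$c_1=\kappa t^2(1+w)/w,\qquad c_2=\kappa(1+w),\qquad w=tz .$$
Up to null sets, this maps $\{\kappa>0,\ t\in\mathbb R\}$ bijectively onto $\{c_1z^2+c_2>0\}$. It gives $ds_1ds_2=d\kappa\,dt/(\kappa|t|)$ and $\xi^\top\Sigma_s\xi=\kappa\Sigma_{22}|1+t\theta|^2$. The sign pairs $++$, $-+$, $+-$ correspond to $w$ in the intervals $I_\epsilon=(0,\infty)$, $(-1,0)$, $(-\infty,-1)$. Integrating over $\kappa$,
$$\mathcal M\Phi_\epsilon=\tilde\phi\,\Sigma_{22}^{-\alpha}\int_{\mathbb R}\frac{|t|^{2\alpha_1}}{|1+t\theta|^{2\alpha}}\,\mathbb E\big[|1+w|^{\alpha}|w|^{-\alpha_1};\,w\in I_\epsilon\big]\frac{dt}{|t|}.$$
All integrals converge absolutely, because the expectation of the modulus is at most $K(|t|^\delta+|t|^{-\delta})$.

On the three intervals, $(1+w)^\alpha w^{-\alpha_1}$ equals $|1+w|^\alpha|w|^{-\alpha_1}$ times $1$, $e^{-\mathrm i\pi\alpha_1}$ and $e^{\mathrm i\pi\alpha_2}$. The variable $w$ is Cauchy with parameter $\theta_t=t\theta$ for $t>0$ and $\theta_t=t\bar\theta$ for $t<0$. Hence (F2) yields
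$$\mathcal M\Phi_{++}+e^{-\mathrm i\pi\alpha_1}\mathcal M\Phi_{-+}+e^{\mathrm i\pi\alpha_2}\mathcal M\Phi_{+-}
=\tilde\phi\,\Sigma_{22}^{-\alpha}|\theta|^{-2\alpha_1}\int_{\mathbb R}\frac{\bar\theta_t^{\,\alpha_1}}{(1+\bar\theta_t)^{\alpha}}\frac{dt}{|t|}.$$
Each half-line contributes $\mathrm B(\alpha_1,\alpha_2)$, by rotating the contour to the positive axis. Since $|\theta|^2=\Sigma_{11}/\Sigma_{22}$, the right side is $2\mathcal M\Phi$ by (6).

Finally let $\delta\downarrow0$. Each $F\in\{\Phi,\Phi_\epsilon\}$ is bounded and $e^{(s_1+s_2)/2}F$ is integrable, so $e^{\delta(s_1+s_2)}F\to F$ as tempered distributions. This gives (5). ∎

### C. Proof of Lemma 3

Let $\mathcal L^q$ be the $L^q$ space on $\mathbb R^p$ with weight $w(s)=(1+\|s\|)^{-2p}$. A symbol is a Fourier multiplier on unweighted $L^q$, and its kernel is smooth and rapidly decreasing away from the origin [18, Ch. VI]. Thus $f(BD)$ is a convolution along a subspace, whose kernel is the sum of a compactly supported $L^q$-bounded part and a Schwartz function. Since $w(s+t)\le(1+\|t\|)^{2p}w(s)$, both parts are bounded on $\mathcal L^q$. So is $m(D)$.

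For fixed $\Sigma$, (F1) applied to $\Sigma_s$ and $I_s$ gives $\sup_s\mathbb E_{\Sigma_s}|T|^q<\infty$. Hence $F_X(s)=T(X\Delta_s)$ lies in $\mathcal L^q$ for almost every $X$. Define $T'=m(D)T$ by
$$T'(X\Delta_s)=[m(D)F_X](s).$$
This is consistent because $m(D)$ commutes with translations. It is measurable, as one sees by letting $X$ range over matrices whose first row has entries $\pm1$. It is angular because row and column scalings commute. Moreover,
$$\int w(s)\,\mathbb E_{\Sigma_s}|T'|^q\,ds\le K\int w(s)\,\mathbb E_{\Sigma_s}|T|^q\,ds .$$
For diagonal $\Sigma$, restricting the left side to $\|s\|\le1$ and using (F1) gives $\mathbb E_\Sigma|T'|^q\le K\|T\|_q^q$. The statement about means holds because a bounded operator commutes with the expectation of the $\mathcal L^q$-valued variable $F_X$. ∎

### D. Proof of Theorem 2

Increasing $q$ slightly, assume $q>1$. We construct $T\in\mathcal A_q$ by induction on $p$, starting from Lemma 1. Let $p\ge3$, and write $h_l$ also for $s\mapsto h_l(\Sigma_s)$.

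Call $m(D)h_l$ an *elementary term* if $m$ is a filter supported in $\{\lambda_j\le2,\ \lambda_k\ge-2\}$, where $j,k,l$ are distinct. Every such term can be estimated. By induction, the share of coordinate $l$ in the merged data, raised to the power $r$, has an unbiased estimator $U\in\mathcal A_q$ from $n-1$ observations. For this $U$, Lemma 2 has $\Phi=h_l$. On the support of $m$, the factors $e^{\pi\lambda_j}$ and $e^{-\pi\lambda_k}$ agree with Schwartz functions of one variable, so their products with $m$ are filters. By (5) and Lemma 3,
$$\tfrac12\big[m(D)U_{++}+(me^{\pi\lambda_j})(D)U_{-+}+(me^{-\pi\lambda_k})(D)U_{+-}\big]$$
lies in $\mathcal A_q$ and has mean $m(D)h_l$ under $\Sigma_s$.

It remains to write $h_1$ as a finite sum of elementary terms whose filters do not depend on $\Sigma$. With $L(s)=\log\operatorname{tr}\Sigma_s$, we have $h_l=\partial_lL$ for $r=1$ and $h_l=\partial_lL-\partial_l^2L$ for $r=2$. Hence
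$$P(\lambda_l)\,\widehat h_1=P(\lambda_1)\,\widehat h_l, \tag{7}$$
where $P(t)=-\mathrm it$ or $P(t)=t^2-\mathrm it$. By scale invariance, $\widehat h_1$ is supported in $H=\{\sum_l\lambda_l=0\}$.

Let $\chi_0$ be smooth, equal to one for $\|\lambda\|\le1$ and zero for $\|\lambda\|\ge2$. The open cones $\{\lambda_j<0<\lambda_k\}$ cover $H\setminus\{0\}$. A partition of unity on the sphere therefore gives symbols $\chi_{jk}$ with $\chi_0+\sum\chi_{jk}=1$ near $H$, such that
$$\min(-\lambda_j,\lambda_k)\ge c\|\lambda\|\ge c\quad\text{on the support of }\chi_{jk}.$$
For $l\in\{j,k\}$, the function $\chi_{jk}P(\lambda_1)/P(\lambda_l)$ is then a symbol.

For each $(j,k)$ choose a third index $i$. Let $\chi_+$ be smooth, zero on $(-\infty,-1]$ and one on $[1,\infty)$. By (7),
$$\chi_{jk}\widehat h_1=\chi_+(\lambda_i)\,\chi_{jk}\frac{P(\lambda_1)}{P(\lambda_k)}\,\widehat h_k+(1-\chi_+(\lambda_i))\,\chi_{jk}\frac{P(\lambda_1)}{P(\lambda_j)}\,\widehat h_j .$$
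These two terms are elementary, with merged pairs $(j,i)$ and $(i,k)$. The term $\chi_0(D)h_1$ is elementary with merged pair $(2,3)$.

Adding the estimators gives $\mathbb E_{\Sigma_s}T=h_1(\Sigma_s)$ for almost every $s$, and hence at $s=0$ by continuity. ∎

### E. Proof of Theorem 3 for $n=p\ge3$

Here $r=1$, the data are standard Gaussian unless stated otherwise, and $\|\cdot\|_{L^1}$ refers to this distribution.

*Step 1: unrolling the induction.* Scaling coordinates $j,k$ by a common positive factor leaves $\xi$ and the sign of $d$ unchanged, and scales the merged coordinate. A filter in dimension $p-1$ can thus be moved outside a merge, with $\lambda_j+\lambda_k$ as the merged frequency. Consequently, Appendix D defines a linear map on bivariate statistics,
$$\mathcal TU=\sum_\nu m_\nu(D)U_\nu .$$
The sum is finite, each $m_\nu$ is a filter, and $U_\nu$ results from $p-2$ successive merges. Only $x_1,x_2$ remain as arguments of $U$.

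*Step 2: approximation.* For $y_1,y_2\in\mathbb R^2$, put $\zeta_i=(y_{i1}+\mathrm iy_{i2})^2/\|y_i\|^2$ and $\omega=\zeta_1\bar\zeta_2$. For $\rho=1-\eta\in(\frac12,1)$, define
$$U^\rho=\frac12+\operatorname{Re}\frac{\zeta_1}{1+\rho\omega},\qquad W=-\frac{\zeta_1\omega}{(1+\rho\omega)^2},$$
so that $\partial_\rho U^\rho=\operatorname{Re}W$.

For bivariate elliptical data, let $\theta$ be the parameter of $y_{i2}/y_{i1}$. By (F2), $\mathbb E\zeta_i^k=\tau^k$ for $k\ge0$, where $\tau=(1+\mathrm i\theta)/(1-\mathrm i\theta)$. The mean of $U^\rho$ is thus $\frac12+\operatorname{Re}\tau/(1+\rho|\tau|^2)$, which tends boundedly to $(1+|\theta|^2)^{-1}=h_1$ as $\rho\uparrow1$. Summing the Poisson series also gives
$$\mathbb E|1+\rho\omega|^{-2}=\frac{1-\rho|\tau|^2}{(1-\rho^2)(1+\rho|\tau|^2)}\le\frac1\eta . \tag{8}$$

The mean of $U_\nu$ depends on $U$ only through its mean function. Hence $s\mapsto\mathbb E_{\Sigma_s}\mathcal TU^\rho$ tends to $h_1$ in $\mathcal L^2$, with norms bounded uniformly in $\Sigma$. Integrating over correlation matrices $\Sigma$ and averaging over rotations shows that the mean of $I+\mathcal{RT}U^\rho$ tends to $V$, locally in $L^2(d\Sigma)$.

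We will prove that, for small $\eta$,
$$\|\mathcal R\,m_\nu(D)\operatorname{Re}W_\nu\|_{L^1}\le \frac K{\eta\log^2(1/\eta)} . \tag{9}$$
This bound is integrable in $\eta$, so $I+\mathcal{RT}U^\rho$ converges in $L^1$. By (F1) its means converge locally uniformly. The limit is therefore unbiased, and it is equivariant with trace $p$.

*Step 3: removing the filter.* Fix $\nu$ and put $W^s(X)=W_\nu(X\Delta_s)$. By (8), $\|\mathcal RW^s\|_{L^1}\le K/\eta$ for all $s$. Step 4 improves this to
$$\|\mathcal RW^s\|_{L^1}\le K\eta^{c-1}\qquad\text{for }\|s\|\le c\log(1/\eta). \tag{10}$$
Both bounds pass to $\operatorname{Re}W^s$. Split $m_\nu$ into $m_\nu\chi_0(\eta^4\lambda)$ and a remainder.

For fixed $X$, the function $F(s)=\operatorname{Re}W^s(X)$ is bounded by $\eta^{-2}$. It is semialgebraic in each $e^{s_j/2}$, with complexity bounded in terms of $p$. It thus has boundedly many monotone pieces, and variation at most $K\eta^{-2}$, on every coordinate line. It follows that
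$$\|F(\cdot+t)-F\|_{\mathcal L^2}\le K\eta^{-2}\|t\|^{1/2}(1+\|t\|)^p .$$
Hence $\|F-\chi_0(\eta^4D)F\|_{\mathcal L^2}\le K$. As in Appendix C, the remainder contributes $O(1)$ to (9).

Let $\kappa$ be the kernel of $m_\nu\chi_0(\eta^4\lambda)$, and let $N$ be the number of symbols in $m_\nu$. On the support of the cutoff, each symbol is a sum of $O(\log(1/\eta))$ dyadic pieces whose kernels have uniformly bounded absolute moments of each order. Therefore
$$\int|\kappa(s)|(1+\|s\|)^{N+2}ds\le K\log^N(1/\eta).$$
Using (10) for small $s$ and the bound $K/\eta$ otherwise proves (9).

*Step 4: proof of (10).* Let $E$ be the event that all quantities $d$ in the successive merges are positive. On $E$, the statistic $W^s$ is $W$ evaluated at $y_i=(b_1^\top x_i,b_2^\top x_i)$, $i=1,2$. The event $E$ and the vectors $b_1,b_2$ depend only on $s$ and $x_3,\dots,x_p$.

The vectors are supported on fixed complementary index sets $J$ and $J^c$. Since $p\ge3$, we may assume $|J|\ge2$, the other case being symmetric. As $\|\xi\|\ge1$ in (4), the vectors defining the coordinates at every stage have disjoint supports and norms at least $e^{-\|s\|/2}$.

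Let $\nabla$ collect the derivatives along the flows $X\mapsto Xe^{tY}$, for $Y$ in an orthonormal basis of skew-symmetric matrices. Put $\vartheta=\arg\omega$. Let $\delta$ be small and $e^{\|s\|}\le\delta^{-1/2}$. For a constant $N_1$ chosen below, consider three conditions:

1. Every $d$ is at least $\delta$, and $\|x_i\|\le1/\delta$ for $i\ge3$.
2. For $i=1,2$, we have $\|x_i\|\le1/\delta$, and the projection of $x_i$ on $\operatorname{span}(b_1,b_2)$ has norm at least $\delta$.
3. $\|\nabla\vartheta\|\ge\delta^{N_1}$.

Given the earlier merges, each $d$ is a sum or difference of squares of independent normal variables with variances at least $\delta^{1/2}$. So condition 1 fails on $E$ with probability $O(\delta^{1/4})$. Given $x_3,\dots,x_p$, condition 2 is independent of $\omega$ and fails with probability $O(\delta)$.

For condition 3, fix $x_3,\dots,x_p$ and choose a unit vector $u\perp b_1$ supported on $J$. Take $Y=(ub_2^\top-b_2u^\top)/\|b_2\|$. The derivative of $y_{il}$ along this flow is $\dot b_l^\top x_i$, where $\dot b_l-Yb_l$ is supported on the index set of $b_l$. Hence $u^\top\dot b_2=\|b_2\|$.

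The variables $u^\top x_1,u^\top x_2$ are standard normal and independent of the remaining components, including $y_1,y_2$. The derivative of $\vartheta$ is affine in them, with coefficients
$$\pm2\,\frac{y_{i1}\|b_2\|-y_{i2}\,u^\top\dot b_1}{\|y_i\|^2},\qquad i=1,2 .$$
If $\operatorname{Re}\omega\le0$, the lines through $y_1$ and $y_2$ meet at an angle of at least $\pi/4$. One coefficient then has modulus at least $\|b_2\|/(2\|y_i\|)$. Under conditions 1 and 2 this exceeds $\delta^{N_1-1}$ for a suitable $N_1=N_1(p)$, so condition 3 fails with conditional probability $O(\delta)$. If $\operatorname{Re}\omega>0$, then simply $|W|\le1$.

Let $\chi$ be a product of smooth cutoffs with values in $[0,1]$. Choose it to equal one under the three conditions and to vanish unless they hold with $\delta/2$ in place of $\delta$. The preceding bounds and (8), applied given $x_3,\dots,x_p$, give
$$\mathbb E[(1-\chi)|W^s|]\le1+K\delta^{1/4}/\eta. \tag{11}$$

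By duality, the $L^1$ norm of an entry of $\mathcal R(\chi W^s)$ is a supremum of quantities $|\mathbb E[\chi W^sG]|$. Here $G$ is the average over rotations of a function bounded by one, against a fixed smooth weight, so $|G|+\|\nabla G\|\le K$. On the support of $\chi$,
$$W^s=\frac{\zeta_1}{\mathrm i\rho}\,\frac{\nabla\vartheta}{\|\nabla\vartheta\|^2}\cdot\nabla\frac1{1+\rho\omega}.$$
The flows preserve the Gaussian measure, so we may integrate by parts. All functions then differentiated, apart from $G$, arise from boundedly many arithmetic operations, square roots and cutoffs. Their denominators are bounded below by powers of $\delta$. Thus, for some $N_2=N_2(p)$,
$$|\mathbb E[\chi W^sG]|\le K\delta^{-N_2}\,\mathbb E\big[1_E|1+\rho\omega|^{-1}\big]\le K\delta^{-N_2}\eta^{-1/2}. \tag{12}$$
Taking $\delta=\eta^{1/(4N_2)}$ in (11) and (12) proves (10). ∎

### F. Proof of Theorem 4

(a) All constants here are absolute. The *size* of an estimator $Z$ is $(\mathbb E\|Z\|_{\rm F}^2)^{1/2}$. Factors of a product use disjoint observations. Auxiliary randomness is averaged out at the end, which cannot increase the MSE. Write $y_a=a^\top Va$, and let $z_i=a^\top x_i/b^\top x_i$, so that $|\theta|^2=y_a/y_b$.

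*Step 1: building blocks.* For $0<\alpha\le1$, the product $\prod_{i=1}^3z_i^{\alpha/3}\,\overline{z_{i+3}^{\alpha/3}}$ is unbiased for $(y_a/y_b)^\alpha$. By (1), its size is at most $K(y_a/y_b)^\alpha$.

Call this product $F(a)$ when $\alpha=1$, and average over $a\sim\mathcal N_p(0,I)$. Then
$$\tfrac1p\,\mathbb E_aF(a)\qquad\text{and}\qquad\tfrac12\,\mathbb E_a[F(a)(aa^\top-I)] \tag{13}$$
are unbiased for $1/y_b$ and $V/y_b$. Their sizes are at most $K/y_b$ and $Kp/y_b$, by Bessel's inequality and $\mathbb E_ay_a^2\le3p^2$.

For $\mu>0$, let $Z(z_1,\dots,z_5)=\int\prod_{i=1}^5z_i^{\mathrm i\mu t_i}\,dt$, with $t$ uniform on the simplex. Then $|Z|\le1$ and $\mathbb EZ=|\theta|^{\mathrm i\mu}e^{-\mu\varphi}$, where $\varphi=\arg\theta$. Since $-z$ has parameter $-\bar\theta$,
$$e^{\pi\mu}\,Z(z_1,\dots,z_5)\,Z(-z_6,\dots,-z_{10}) \tag{14}$$
is unbiased for $(y_a/y_b)^{\mathrm i\mu}$.

To bound its size, assume by symmetry that $\varphi\ge\pi/2$. Applying (F2) to $z^{\pm\mathrm it}$ gives
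$$\big|\mathbb E[|z|^{\mathrm it};z>0]\big|=\frac{\sinh((\pi-\varphi)t)}{\sinh\pi t}\le e^{-\varphi|t|}.$$
Hence $|\mathbb E[z^{\mathrm i\mu t}\overline{z^{\mathrm i\mu t'}}]|\le2e^{-\mu|t-t'|}$ for $t,t'\ge0$. Integrating over two copies of the four-dimensional simplex gives $\mathbb E|Z|^2\le K\mu^{-4}$. So (14) has size at most $Ke^{\pi\mu}(1+\mu)^{-2}$.

*Step 2: a crude estimator.* Draw eight independent Haar orthonormal bases, with vectors $a_1,\dots,a_N$, $N=8p$. Put $y_j=y_{a_j}$ and $G=\prod_jy_j^{1/8}$. Since $\sum_jy_j=N$, Mellin inversion of the Dirichlet integral gives
$$G=\frac{N^p}{\Gamma(p)}\int\prod_{j=1}^N\Gamma\big(\tfrac18-\mathrm i\lambda_j\big)\,y_j^{\mathrm i\lambda_j}\,\frac{d\lambda_1\cdots d\lambda_{N-1}}{(2\pi)^{N-1}},\qquad\sum_j\lambda_j=0 .$$

Given $\lambda$, repeatedly match a positive entry with a negative one and move both toward zero until one vanishes. This writes $\prod_jy_j^{\mathrm i\lambda_j}$ as a product of fewer than $N$ factors $(y_j/y_k)^{\mathrm i\mu_{jk}}$, with
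$$\sum\mu_{jk}=\tfrac12\sum_j|\lambda_j|,\qquad\prod(1+\mu_{jk})^2\ge\prod_j(1+|\lambda_j|).$$
By (14), this product has an unbiased estimator of size at most $K^p\prod_je^{\pi|\lambda_j|/2}/(1+|\lambda_j|)$, using the same $10N$ observations for every $\lambda$. Also, $|\Gamma(\frac18-\mathrm it)|\le Ke^{-\pi|t|/2}(1+|t|)^{-3/8}$. Minkowski's inequality thus gives an unbiased estimator of $G$ of size at most $K^p$.

Next,
$$\frac VG=\frac V{y_1}\Big(\frac1{y_1}\Big)^{p-1}\prod_{j=2}^N\Big(\frac{y_1}{y_j}\Big)^{1/8}$$
has, by Step 1, an unbiased estimator of size at most $K^p/G$. The real part of the product of these two estimators is unbiased for $V$ and uses $O(p)$ observations. Call it $\hat V_0$.

For one basis, $\prod_{j\le p}y_j^{-1/4}$ is convex in $V$, so its Haar mean is largest when $V$ has rank one. There the mean is
$$p^{-p/4}\,\frac{\Gamma(p/2)}{\Gamma(p/4)}\Big(\frac{\Gamma(1/4)}{\Gamma(1/2)}\Big)^p\le K^p .$$
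Hence $\mathbb EG^{-2}\le K^p$, and $\hat V_0$ has MSE at most $K^p$.

*Step 3: contraction.* Put $w=\prod_{i=1}^{16}(p\,x_{i1}^2/\|x_i\|^2)^{1/16}$. For Gaussian data, $p\,x_{i1}^2/\|x_i\|^2=V_{11}Q/Q'$, where $Q,Q'$ are convex combinations of $\chi_1^2$ variables. Jensen's inequality bounds their moments of order $\pm\frac14$. The Cauchy–Schwarz inequality then gives $\mathbb E(w/V_{11})^{\pm2}\le K$.

Multiply the real parts of (13), with $b=e_1$, by $w$. This yields a scalar $\alpha$ and a matrix $A$, based on 22 observations, with
$$\mathbb EA=(\mathbb E\alpha)V,\quad\mathbb E\alpha\ge c_0,\quad\mathbb E\alpha^2\le K_0,\quad\mathbb E\|A-\alpha V\|_{\rm F}^2\le K_0p^2 .$$
Using fresh copies, run the Robbins–Monro recursion [17]
$$\hat V_{k+1}=\hat V_k+t_k(A_k-\alpha_k\hat V_k).$$
Every iterate is unbiased. For $t_k\le t_*=c_0/K_0$, the MSEs $e_k$ satisfy
$$e_{k+1}\le(1-c_0t_k)e_k+K_0t_k^2p^2 .$$
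After $O(p)$ steps of length $t_*$, the MSE is at most $2p^2$. Now restart the count and take $t_k=2/(c_0(k+k_0))$, with $k_0=\lceil2/(c_0t_*)\rceil$. Induction gives $e_k\le Kp^2/(k+k_0)$. If $n\ge Kp$, at least $cn$ such steps are available, which proves (a).

(b) Let $\Lambda$ be Tyler's M-estimator with determinant one, computed from $k(p+1)$ observations. It is affine equivariant up to scale, is $\sqrt k$-asymptotically normal, and minimizes $\prod_iv_i^\top\Lambda^{-1}v_i$ under the determinant constraint [3], [4]. In particular, this product is at most one.

We first check integrability. Let $\ell$ be the largest eigenvalue of $\Lambda^{-1}$, and split the directions into $k$ groups of $p+1$. Let $d_j$ be the smallest absolute determinant of $p$ directions in group $j$. Expanding a determinant along the leading eigenvector shows that one direction in the group has $v^\top\Lambda^{-1}v\ge\ell d_j^2/p^2$. By Hadamard's inequality, the product over the other $p$ directions is at least $d_j^2$. Hence
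$$\operatorname{tr}\Lambda\le p\,\ell^{p-1}\le p^{2p}\prod_{j=1}^kd_j^{-4(p-1)/k}.$$
Since $\mathbb Ed_j^{-t}<\infty$ for $t<1$, the matrix $\Lambda$ is integrable for $k\ge4p$. Equivariance then gives $\mathbb E\Lambda=(\mathbb E\alpha)V$, where now $\alpha=\operatorname{tr}(\Lambda)/p\ge1$.

Set aside two subsamples of size about $n^{2/3}$. Compute an estimator $\tilde V$ as in (a) from the first, and a version $\alpha'$ of $\alpha$ from the second. Compute $\Lambda$ and $\alpha$ from the rest, discarding at most $p$ observations. By independence,
$$\hat V_n=\tilde V+(\Lambda-\alpha\tilde V)/\alpha'$$
is unbiased. Finally,
$$\hat V_n-\Lambda/\alpha=(1-\alpha/\alpha')(\tilde V-\Lambda/\alpha)=O_P(n^{-2/3}),$$
and $\Lambda/\alpha$ is the trace-normalized Tyler estimator based on $n-o(n)$ observations. ∎
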